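# CONVERGENCE, CYCLING, AND ATTAINABLE ACCURACY UNDER THE APPROXIMATE WOLFE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate Wolfe conditions of Hager and Zhang replace the sufficient decrease test of a line search by the slope test $\phi'(\alpha)\le-\rho\phi'(0)$. We determine what they guarantee for strongly convex functions with condition number $\kappa$. They imply sufficient decrease for all such functions if and only if $\rho^2\kappa<1$. For every $\rho\in(0,1)$, the Hager–Zhang, Hestenes–Stiefel, Polak–Ribière–Polyak, BFGS, and L-BFGS methods each admit a cycle of acceptable steps on a smooth strongly convex function with $\kappa=O(\rho^{-2})$. The original CG_DESCENT algorithm, with its default parameters and interpolated trial steps, has an attracting cycle on a strongly convex function of three variables. In contrast, the Dai–Yuan method converges for every $\kappa$ if the Hessian is uniformly continuous. When gradients have errors of norm at most $\omega$ and all other arithmetic is exact, the worst-case gradient norm attained by the Hager–Zhang method on quadratics has exact order $\sqrt\kappa\,\omega$. One more slope in the acceptance test and a restart rule remove both defects. The modified method uses no function values and, on every strongly convex function with Lipschitz gradient, converges at the rate $1-c/\kappa$ down to a gradient norm $C\omega$, with $c$ and $C$ independent of $\kappa$.

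**Key words.** conjugate gradient method, quasi-Newton method, line search, approximate Wolfe conditions, global convergence, attainable accuracy

**AMS subject classifications.** 90C30, 90C53, 65K05, 65G50

## 1. Introduction

We study line search methods $x_{k+1}=x_k+\alpha_kd_k$ for the problem

$$\min\{f(x):x\in\mathbb R^n\}. \tag{1.1}$$

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $\phi(\alpha)=f(x_k+\alpha d_k)$. Most convergence theorems assume the Wolfe conditions

$$\phi(\alpha_k)-\phi(0)\le\delta\alpha_k\phi'(0),\qquad \phi'(\alpha_k)\ge\sigma\phi'(0). \tag{1.2}$$

We take $0<\delta<1/2$ and $\delta<\sigma<1$. Near a minimizer, cancellation makes the first inequality impossible to check. Hager and Zhang [10] therefore also accept a step that satisfies the *approximate Wolfe conditions*

$$\sigma\phi'(0)\le\phi'(\alpha_k)\le-\rho\phi'(0),\qquad\rho=1-2\delta, \tag{1.3}$$

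together with the safeguard

$$\phi(\alpha_k)\le\phi(0)+\epsilon|f(x_k)|. \tag{1.4}$$

Their algorithm CG_DESCENT combines this line search with $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\max\{\beta_k^N,\eta_k\}d_k,\qquad \eta_k=\frac{-1}{\|d_k\|\min\{\eta,\|g_k\|\}}, \tag{1.5}$$

$$\beta_k^N=\frac{y_k^Tg_{k+1}}{d_k^Ty_k}-2\frac{\|y_k\|^2\,d_k^Tg_{k+1}}{(d_k^Ty_k)^2}. \tag{1.6}$$

The default parameters are $\delta=0.1$, $\sigma=0.9$, $\epsilon=10^{-6}$, and $\eta=0.01$.

The convergence theorems in [10] do not cover (1.3), although (1.3) is responsible for the high accuracy reported there. The gap is noted in [11], and it led Dai and Kou [4] to design a different test, which uses function values. Two questions remain. Do the standard methods converge under (1.3)–(1.4), at least for strongly convex functions? And is the accuracy they attain really of the order of the error in the gradient? We show that in the worst case both answers are negative, find the order of the loss in each case, and give a remedy.

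Throughout, *strongly convex with condition number $\kappa=L/\mu$* means that $\mu>0$ and

$$\mu\|x-z\|^2\le(\nabla f(x)-\nabla f(z))^T(x-z)\le L\|x-z\|^2\quad\text{for all }x,z.$$

With $f^*=\min f$, we use the standard consequences

$$\|y_k\|^2\le Ly_k^Ts_k,\qquad 2\mu(f(x)-f^*)\le\|\nabla f(x)\|^2\le2L(f(x)-f^*). \tag{1.7}$$

We say that $\phi$ has *curvature ratio at most $\nu$* on an interval if the difference quotients of $\phi'$ there lie in $[m,\nu m]$ for some $m>0$. One may always take $\nu=\kappa$, and $\nu=1$ for a quadratic. Our starting point is the following one-step estimate, which can also be derived from the interpolation inequality of [16].

**THEOREM 1.1.** *If $\phi'(0)<0$, (1.3) holds, and $\phi$ has curvature ratio at most $\nu$ on $[0,\alpha_k]$, then*

$$\phi(\alpha_k)-\phi(0)\le\frac{1-\rho\sqrt\nu}{1+\sqrt\nu}\,\alpha_k\phi'(0). \tag{1.8}$$

*For every $\nu\ge1$, equality is attained. Hence (1.3) implies sufficient decrease, with some positive constant, for all such $\phi$ if and only if $\rho^2\nu<1$.*

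*Proof.* Let $\psi(t)=\phi'(t)-\phi'(0)$ and $Y=\psi(\alpha_k)$. Choose $a,b\ge0$ with $a+b=\alpha_k$ and $Y=m(\nu a+b)$. Then $\psi(t)\le\nu mt$ on $[0,a]$, and $\psi(t)\le Y-m(\alpha_k-t)$ on $[a,\alpha_k]$. Thus the integral of $\psi$ is at most $I=m(\nu a^2/2+\nu ab+b^2/2)$. Since

$$\sqrt\nu\,\alpha_kY-(1+\sqrt\nu)I=\frac m2(\sqrt\nu-1)(\sqrt\nu\,a-b)^2\ge0$$

and $Y\le-(1+\rho)\phi'(0)$, we obtain (1.8). Equality holds when $\psi$ equals its piecewise linear bound, $b=\sqrt\nu\,a$, and $\phi'(0)=-Y/(1+\rho)$. ∎

Near a nondegenerate minimizer of a smooth function, $\nu$ is close to 1 on short segments, which explains the local success of (1.3). Globally, the theorem covers the default parameters only for $\kappa<25/16$. It leaves open whether a good search direction recovers from steps that fail to decrease $f$. We show that for most of the standard directions it need not.

Cycling examples for conjugate gradient and BFGS methods were given by Powell [15], Dai [3], and recently Diao [8]. From this work we borrow the observation that, in the plane and with exact line search, all these methods choose a direction orthogonal to $y_k$. The objectives in those examples are nonconvex. For strongly convex functions, the Wolfe conditions ensure convergence of BFGS [14], L-BFGS [13], and (1.5)–(1.6) [10]. Our examples are strongly convex, so the failure is caused by the acceptance test. We first construct an orbit and then interpolate a function, as Goujaud, Taylor, and Dieuleveut [9] did for the heavy-ball method.

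Section 2 constructs cycles with $\kappa=O(\rho^{-2})$ for a broad class of methods. Section 3 shows that CG_DESCENT can select cycling steps by itself, from an open set of starting points. Section 4 proves that the Dai–Yuan method is an exception. Section 5 determines the attainable accuracy and analyzes the modified method.

## 2. Cycles for strongly convex functions

We pass from finitely many data to a function by the standard device of a smoothed maximum.

**LEMMA 2.1.** *Suppose that $N\ge2$ triples $(x_i,f_i,g_i)$ satisfy $\|x_i-x_j\|\le D$, $\|g_i\|\le G$, and*

$$f_j-f_i-g_i^T(x_j-x_i)\ge\gamma>0\quad\text{for all }i\ne j. \tag{2.1}$$

*Then there is a $C^\infty$ strongly convex $f$ with $f(x_i)=f_i$, $\nabla f(x_i)=g_i$, and condition number at most $C_N(1+GD/\gamma)^2$. If a larger condition number is allowed, we can also arrange that $\nabla^2f=I$ near each $x_i$.*

*Proof.* Let $h$ be smooth, with $h(0)=0$, $\nabla h(0)=0$, $\mu I\preceq\nabla^2h\preceq\Lambda I$, and $h(x)\le\gamma/2$ for $\|x\|\le D$. Put

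$$h_i(x)=f_i+g_i^T(x-x_i)+h(x-x_i),\qquad M(t)=\mathbb E\max_i(t_i+\gamma U_i),$$

where the $U_i$ are independent and have a fixed smooth even density supported in $[-1/8,1/8]$. The function $M$ is smooth and convex, its partial derivatives are nonnegative and sum to 1, and $\|\nabla^2M\|\le C_N/\gamma$. Also, $M(t)=t_i$ if $t_i\ge t_j+\gamma/4$ for all $j\ne i$.

Let $f=M(h_1,\dots,h_N)$. By (2.1), $f=h_i$ near $x_i$. Since the rows of $\nabla^2M$ sum to zero,

$$\nabla^2f=\sum_iM_i\nabla^2h_i+\sum_{i,j}M_{ij}(\nabla h_i-\nabla h_1)(\nabla h_j-\nabla h_1)^T.$$

After enlarging $C_N$, the eigenvalues of $\nabla^2 f$ lie between $\mu$ and $\Lambda+C_N(2G+\Lambda D)^2/\gamma$. For the first claim, take $h=\gamma\|x\|^2/(2D^2)$. For the second, take $h=\mu\|x\|^2/2+(1-\mu)\chi(\|x\|)$ with $\mu$ small, where $\chi$ is smooth, $\chi(r)=r^2/2$ near 0, $0\le\chi''\le1$, and $\chi'\le\mu$. ∎

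We consider two classes of methods.

**M1.** Conjugate gradient methods $d_0=-g_0$, $d_{k+1}=-g_{k+1}+\beta_kd_k$. Here $\beta_k$ is a fixed continuous function of $(g_k,g_{k+1},d_k,\alpha_k)$ on the set where $g_k^Td_k<0<d_k^Ty_k$. It equals the Hestenes–Stiefel value $y_k^Tg_{k+1}/d_k^Ty_k$ whenever

$$g_{k+1}^Td_k=0,\qquad g_k^Td_k=-\|g_k\|^2,\qquad g_{k+1}^Tg_k\ge0.$$

The value $\beta_k$ may afterwards be truncated from below at any nonpositive level.

**M2.** BFGS, and L-BFGS with any memory $m\ge1$. The initial matrix is a positive multiple of the identity. In L-BFGS this multiple is either constant or equal to $s^Ty/y^Ty$ for the latest pair.

Class M1 contains (1.5)–(1.6), the Hestenes–Stiefel and Polak–Ribière–Polyak methods and their nonnegative versions, and the hybrid method DYHS of [6].

**THEOREM 2.2.** *For each method in M1 or M2, there is a constant $C$ with the following property. For every $\rho\in(0,1)$ and $\epsilon>0$, there are a $C^\infty$ strongly convex $f:\mathbb R^2\to\mathbb R$ with $\kappa\le C/\rho^2$, a starting point, and stepsizes satisfying (1.4) and*

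$$0\le\phi'(\alpha_k)\le-\rho\phi'(0), \tag{2.2}$$

*for which the iterates cycle through six nonstationary points.*

*Proof.* There are three steps. Angles are measured in degrees, and $x_6=x_0$.

I. *A family of hexagons.* Let $b\in[50,60]$, $a=135-3b/2$, and let $t\ge0$ be small. Circumscribe about the unit circle a hexagon, depending continuously on $(b,t)$, with counterclockwise vertices $x_0,\dots,x_5$ and exterior angles

$$(\theta_0,\dots,\theta_5)=(90+t,\ a,\ b,\ b-t,\ b,\ a).$$

Let $e_k=s_k/\|s_k\|$, and let $n_k$ be the outer unit normal to the side $s_k$. For positive $\lambda_1,\dots,\lambda_5$ and $\lambda_0=\lambda_6=1$, prescribe

$$g_1=\lambda_1n_0,\qquad g_{k+1}=\lambda_{k+1}(n_k\cos t+e_k\sin t)\quad(1\le k\le5),\qquad g_0=g_6.$$

The choice of $\theta_0$ gives $g_0=-e_0$, so $s_0$ is a steepest descent step.

At $t=0$ we have $g_{k+1}^Ts_k=0$, $g_{k+1}^Tg_k\ge0$, and

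$$y_k^Te_{k+1}=\lambda_k\sin(\theta_k+\theta_{k+1})-\lambda_{k+1}\sin\theta_{k+1}.$$

Thus $y_k^Ts_{k+1}$ has the sign of $-\xi_k$, where, with the angles taken at $t=0$,

$$\xi_k=\log\frac{\lambda_{k+1}\sin\theta_{k+1}}{\lambda_k\sin(\theta_k+\theta_{k+1})},\qquad \sum_{k=0}^5\xi_k=\log\Pi(b),\qquad \Pi(b)=\frac{\tan^2a\,\sin b}{4\cos^2b\,\sin^2(a+b)}.$$

Here $\Pi(60)=2\sqrt3/(2+\sqrt3)<1$, while $\Pi(50)>3\sin45/(4\cos^245)>1$.

We use $(\xi_0,\dots,\xi_4,b)$ as parameters; they determine $\lambda_1,\dots,\lambda_5$. Restrict them to the box $\mathcal B=[-c_0,c_0]^5\times[50,60]$, with $c_0>0$ so small that $\xi_5>0$ on the face $b=50$ and $\xi_5<0$ on the face $b=60$.

II. *Closing the orbit.* For $0\le k\le5$, let $\hat d_{k+1}$ be the direction that the method computes from the prescribed data. For M1, we use the untruncated formula, with $d_k$ equal to the unique multiple of $s_k$ for which $d_k+g_k$ is parallel to $s_{k-1}$. This multiple is positive, and $d_0=-g_0$. For M2, we take $\hat d_{k+1}=-H_{k+1}g_{k+1}$, where $H_{k+1}$ is built from the pairs $(s_j,y_j)$, $0\le j\le k$. For small $t$ we have $g_k^Ts_k<0<y_k^Ts_k$ on $\mathcal B$, so these directions are continuous in the parameters and in $t$.

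At $t=0$, each $\hat d_{k+1}$ is a descent direction orthogonal to $y_k$. For M1 this is a property of the Hestenes–Stiefel value, and for M2 it follows from $H_{k+1}y_k=s_k$. Hence, at $t=0$,

$$E_k=\det(\hat d_{k+1},s_{k+1})$$

is the product of $y_k^Ts_{k+1}$ and a continuous factor that does not vanish on $\mathcal B$. Each $E_k$ therefore has strictly opposite signs on the $k$th pair of opposite faces. By compactness, this remains true for all small $t>0$.

The Poincaré–Miranda theorem [12] states that continuous functions with this sign property have a common zero in the box. Fix such a zero. Since $\hat d_{k+1}$ and $s_{k+1}$ are both descent directions, one is a positive multiple of the other. The method can thus traverse the hexagon once, and its next direction is along $s_0$.

For M1, $\hat d_{k+1}=d_{k+1}$ by uniqueness, so $d_6=-g_0$ and the iteration repeats. Moreover, $\beta_5=0$, and $\beta_0,\dots,\beta_4>0$ for small $t$ because $\theta_1,\dots,\theta_5$ are acute. Truncation is therefore inactive.

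For M2, we must check that the stored information does not alter later laps. Since $g_1^Ts_0=0$, every positive definite $H$ with $Hy_0=s_0$ gives at $x_1$ a descent direction orthogonal to $y_0$. In particular, $s_1^Ty_0=0$, and the direction at $x_1$ is along $s_1$ in every lap. The BFGS update is

$$H\mapsto V_k^THV_k+\frac{s_ks_k^T}{s_k^Ty_k},\qquad V_k=I-\frac{y_ks_k^T}{s_k^Ty_k}.$$

The range of $V_1$ is $s_1^\perp=\operatorname{span}\{y_0\}=\ker V_0$, so $V_0V_1=0$. A matrix whose construction includes pairs 0 and 1 of the current lap is thus independent of everything before them. An L-BFGS matrix that has discarded pair 0 uses only pairs from the current lap. Hence the directions at $x_2,\dots,x_6$ are the same in every lap.

III. *Interpolation.* At $t=0$, $g_i$ is an outer normal to the side from $x_{i-1}$ to $x_i$. By compactness, there are $c,C_1>0$ such that for all small $t>0$,

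$$g_i^T(x_i-x_j)\ge c\quad(x_j\ne x_{i-1},x_i),\qquad ct\le g_{k+1}^Ts_k\le C_1t\quad(1\le k\le5).$$

Assign the values $f_k=F+kct/2$ for $1\le k\le6$. These inequalities and $g_1^Ts_0=0$ give (2.1) with $\gamma=ct/2$, provided $t\le1/3$. Lemma 2.1 yields a function with $\kappa=O(t^{-2})$. Since $g_k^Ts_k\le-c$, (2.2) holds if $t$ is a sufficiently small fixed multiple of $\rho$. Finally, (1.4) holds when $F$ is large. ∎

For each of these methods, the condition number at which convergence under (1.3)–(1.4) is lost thus has exact order $\rho^{-2}$. No fixed tightening of the test restores convergence for all $\kappa$. The same cycles defeat any test on the ratio $\phi'(\alpha_k)/\phi'(0)$ that accepts all values near zero.

## 3. An attracting cycle for CG_DESCENT

The steps in Theorem 2.2 are acceptable, but a particular line search need not choose them. We now consider the algorithm of [10], whose line search ends at the first trial step satisfying either (1.2) or (1.3)–(1.4). For the first trial step we use the following rules from [11].

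**I0.** If $k=0$ and $x_0\ne0$, try $0.01\|x_0\|_\infty/\|g_0\|_\infty$.

**I1.** If $k\ge1$, let $t=0.1\alpha_{k-1}$ and form the quadratic matching $\phi(0)$, $\phi'(0)$, and $\phi(t)$. If it is strongly convex and $\phi(t)\le\phi(0)$, try its minimizer.

In our example these rules always apply and the first trial is always accepted, so the rest of the line search plays no role. Released versions of the software contain further heuristics, which the theorem does not address.

**THEOREM 3.1.** *There are a $C^\infty$ strongly convex $f:\mathbb R^3\to\mathbb R$ and a nonempty open set of starting points from which this algorithm, with the default parameters, converges to a cycle of period four, and $\|g_k\|\to1$.*

*Proof.* I. *The function.* Let $v_0,\dots,v_3$ be the vertices of a regular tetrahedron on the unit sphere, with indices taken modulo 4. Then $v_i^Tv_j=-1/3$ for $i\ne j$, and $\sum v_i=0$. Define

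$$z_0=100v_0,\qquad z_{k+1}=z_k-v_k,\qquad q_k=z_k-0.1v_k,\qquad c_k=\frac{v_{k+2}-v_{k+1}}{480},$$

$$Q_k(x)=1+v_k^T(x-z_k)+\tfrac12\|x-z_k\|^2.$$

Note that $c_k^Tv_k=c_k^Tv_{k-1}=0$ and $c_k^Tv_{k-2}=1/360$. We require

$$f=Q_k\ \text{ near }z_k,\qquad f=Q_k+c_k^T(x-q_k)\ \text{ near }q_k. \tag{3.1}$$

The prescribed values are 1 at $z_k$ and $0.905$ at $q_k$. With $\ell(x)=v_k^T(x-z_k)$, the prescribed tangent planes at these two points are

$$1+\ell(x)\qquad\text{and}\qquad0.995+0.9\ell(x)+c_k^T(x-z_k).$$

The first equals $0.9$ at $q_k$, and the second equals $0.995$ at $z_k$. At the other six points, $\ell\le-0.3$ and $|c_k^T(x-z_k)|\le0.01$, so both planes are below $0.74$. Hence (2.1) holds, and Lemma 2.1 provides a strongly convex $f$ satisfying (3.1).

II. *The cycle.* Suppose that $x_k=z_k$ and $d_k=-v_k$. The trial step is 1, by I0 if $k=0$, and by I1 if $\alpha_{k-1}=1$. It is accepted, because $\phi'(0)=-1$, $\phi'(1)=1/3$, and $\phi(1)=\phi(0)=1$. Formula (1.6) can be written as

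$$(d_k^Ty_k)\beta_k^N=\frac{\|g_{k+1}\|^2-\|g_k\|^2}2-\frac{\|y_k\|^2}{2d_k^Ty_k}\,d_k^T(g_k+3g_{k+1}). \tag{3.2}$$

Both terms vanish, so $\beta_k^N=0$ and $d_{k+1}=-v_{k+1}$. The orbit from $z_0$ is therefore periodic. Along it, the inequalities in (1.3), (1.4), and I1 are strict, and $\beta_k^N>\eta_k$. Consequently, near the cycle the iteration is a smooth map of the state $(x_k,d_k,\alpha_{k-1})$, $k\ge1$.

III. *Stability.* Write $x_k=z_k+a_k$ and $d_k=-g_k+b_k$, and abbreviate $\beta_k=\beta_k^N$. By (3.1), $g_k=v_k+a_k$, and I1 gives

$$\alpha_k=\frac{-g_k^Td_k}{\|d_k\|^2+2t^{-2}c_k^T(x_k+td_k-q_k)}.$$

On the cycle, $d_k^Ty_k=4/3$ and $\|y_k\|^2=8/3$. Linearizing the last formula and (3.2), we obtain

$$\begin{aligned}
\alpha_k-1&=v_k^Tb_k-\zeta_k, & \zeta_k&=c_k^T(180a_k+20b_k),\\
a_{k+1}&=b_k-(v_k^Tb_k)v_k+\zeta_kv_k, & b_{k+1}&=-\beta_kv_k,
\end{aligned}$$

$$\tfrac43\beta_k=(3v_k+v_{k+1})^Ta_{k+1}+(v_k+3v_{k+1})^T(a_k-b_k). \tag{3.3}$$

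After its first few steps, any solution of this linear system satisfies $\zeta_k=-\beta_{k-2}/2$, and hence

$$a_{k+1}=-\beta_{k-1}\left(v_{k-1}+\tfrac13v_k\right)-\tfrac12\beta_{k-2}v_k.$$

The first term on the right of (3.3) is then $\frac49\beta_{k-1}-\frac43\beta_{k-2}$. The second is $-\frac43\beta_{k-1}+\frac{16}9\beta_{k-2}+\frac23\beta_{k-3}$. Thus

$$\beta_k=-\tfrac23\beta_{k-1}+\tfrac13\beta_{k-2}+\tfrac12\beta_{k-3}.$$

The characteristic polynomial $6\lambda^3+4\lambda^2-2\lambda-3$ has a root $r\in(0.7,0.8)$. Its other roots have sum $-(r+2/3)$ and product $1/(2r)<1$. Since $(r+2/3)^2<2/r$, they are complex conjugates, and so lie inside the unit circle.

Every solution of the linearized system therefore tends to zero. The derivative of the four-step map has spectral radius less than 1, and the cycle is attracting. Since I0 is continuous in $x_0$, all starting points near $z_0$ are attracted to it. ∎

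In a suitable norm, the four-step map sends a small closed ball into its interior. The iterates therefore stay near the cycle even if $f$ and $\nabla f$ are evaluated with sufficiently small errors.

If we ask only that the unit steps be acceptable, then $\kappa=18$ suffices. By [16], data can be interpolated by a function with parameters $\mu<L$ if and only if, for all $i\neq j$, the left side of (2.1) is at least

$$\frac{\|g_i-g_j\|^2/L+\mu\|x_i-x_j\|^2-2(\mu/L)(g_i-g_j)^T(x_i-x_j)}{2(1-\mu/L)}.$$

Take the data $(z_k,1,v_k)$, $L=7$, and $\mu=7/18$. For neighboring points this expression is below $0.33$, while the left side of (2.1) is at least $1/3$. For opposite points it is below $0.4$, while the left side is $2/3$. Since $f$ is constant on this cycle, the steps are acceptable even with $\epsilon=0$.

## 4. Convergence analysis for the Dai–Yuan method

Four methods were run with the approximate Wolfe line search in [10]: CG_DESCENT, L-BFGS, DYHS, and the method of Dai and Yuan [5],

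$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{d_k^Ty_k}d_k. \tag{4.1}$$

Theorem 2.2 applies to the first three. The fourth forces its own steps to zero, after which Theorem 1.1 takes effect. The identity (4.2) below comes from the analysis in [5].

**THEOREM 4.1.** *Suppose that $f$ is strongly convex, with any finite condition number, and has a uniformly continuous Hessian. If the steps in (4.1) satisfy (1.3), then either $g_k=0$ for some $k$, or $x_k$ converges to the minimizer. The safeguard (1.4) is not needed.*

*Proof.* Assume that $g_k\ne0$ for all $k$. Let $p_k=-g_k^Td_k/\|d_k\|$ and $r_k=-g_{k+1}^Td_k/g_k^Td_k\in[-\sigma,\rho]$. By (4.1),

$$g_{k+1}^Td_{k+1}=-\frac{\|g_{k+1}\|^2}{1+r_k}<0,\qquad \frac{d_{k+1}}{|g_{k+1}^Td_{k+1}|}=\frac{d_k}{|g_k^Td_k|}-(1+r_k)\frac{g_{k+1}}{\|g_{k+1}\|^2}.$$

Taking squared norms gives

$$\frac1{p_{k+1}^2}=\frac1{p_k^2}+\frac{1-r_k^2}{\|g_{k+1}\|^2}. \tag{4.2}$$

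In particular, $p_k$ decreases. Since $y_k^Ts_k=(1+r_k)p_k\|s_k\|$, we also have

$$(1-\sigma)p_k/L\le\|s_k\|\le2p_k/\mu. \tag{4.3}$$

By convexity, $f(x_{k+1})-f(x_k)\le g_{k+1}^Ts_k\le2p_0^2/\mu$. Hence $\|g_k\|^2=O(k)$ by (1.7), and $\sum\|g_k\|^{-2}=\infty$. As $1-r_k^2$ is bounded away from zero, (4.2) and (4.3) imply that $p_k\to0$ and $s_k\to0$.

By uniform continuity of the Hessian, the curvature ratio on the $k$th segment tends to 1. Theorem 1.1 and (4.3) then give, for large $k$,

$$f(x_k)-f(x_{k+1})\ge\frac\delta2p_k\|s_k\|\ge\frac{\delta(1-\sigma)}{2L}p_k^2.$$

Thus $\sum p_k^2<\infty$. If $\inf\|g_k\|>0$, then (4.2) gives $p_k^{-2}=O(k)$, a contradiction. Hence $\liminf\|g_k\|=0$. Since $f(x_k)$ is eventually decreasing, (1.7) yields $f(x_k)\to f^*$, and strong convexity gives convergence of $x_k$. ∎

## 5. Line search and attainable accuracy

We now allow each gradient evaluation to have an arbitrary error of norm at most $\omega$. All other arithmetic is exact. In this section, $g_k$, $y_k$, and the slopes in the acceptance tests denote computed quantities. The iteration stops when $\|g_k\|\le\tau$, where $\tau>0$ is a given tolerance. We write

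$$u_k=d_k/\|d_k\|,\qquad p_k=-g_k^Tu_k.$$

For linear systems, rounding errors in descent methods with recomputed residuals were studied by Woźniakowski [17] and Bollen [1]. Xie, Byrd, and Nocedal [19] analyze a modified BFGS method with bounded errors; their line search uses function values. Our aim is the dependence on $\kappa$ for (1.5)–(1.6) when only slopes are tested. We consider two modifications.

**S1.** In addition to (1.3), require that

$$\phi'(\alpha_k/2)+\phi'(\alpha_k)\le2\delta\phi'(0). \tag{5.1}$$

**S2.** If $p_k<\tau$, replace $d_k$ by $-g_k$ before the line search.

For convex $\phi$ and exact slopes,

$$\phi(\alpha)-\phi(0)\le\frac\alpha2\big(\phi'(\alpha/2)+\phi'(\alpha)\big), \tag{5.2}$$

so S1 implies the Wolfe conditions. This quadrature bound is elementary, and a test of the form (5.1) has been used with Newton's method in [2]. If $\delta<1/4$, S1 accepts a neighborhood of the exact minimizer of a quadratic. By section 2, a test on the ratio of the two end slopes cannot do this and still ensure convergence.

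We first bound the angle between the search direction and the gradient.

**LEMMA 5.1.** *Suppose that $d_k^Ty_k>0$ and $g_{k+1}\ne0$, and let $\Gamma_k=\|y_k\|/u_k^Ty_k\ge1$. The direction (1.5)–(1.6) satisfies*

$$p_{k+1}\ge\frac{\|g_{k+1}\|}{4\Gamma_k}. \tag{5.3}$$

*Proof.* Let $G=\|g_{k+1}\|$, $z=\Gamma_k|u_k^Tg_{k+1}|$, and $d=-g_{k+1}+\beta_k^Nd_k$. By (1.6),

$$\|d\|\le G+\Gamma_kG+2\Gamma_kz\le2\Gamma_k(G+z),$$

$$-g_{k+1}^Td\ge G^2-Gz+2z^2\ge\tfrac12G(G+z).$$

Thus $d$ lies in the convex cone $\{v:-g_{k+1}^Tv\ge G\|v\|/(4\Gamma_k)\}$, and so does $-g_{k+1}$. Since $\eta_k<0$, $d_{k+1}$ is a convex combination of these two descent directions. ∎

**THEOREM 5.2.** *Let $f$ be strongly convex with condition number $\kappa$. Apply (1.5)–(1.6) with steps satisfying (1.3), and assume one of the following:*

(A) *$f$ has curvature ratio at most $\nu$ on every line, where $\rho^2\nu<1$;*

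(B) *S1 is used.*

*There are $c,C>0$, depending only on $\delta$, $\sigma$, and in case (A) on $\nu$, with the following property. Suppose that $\tau\ge C\sqrt\kappa\,\omega$, or that S2 is used and $\tau\ge C\omega$. Then, until the iteration stops, acceptable steps can be found from slopes alone, and*

$$f(x_k)-f^*\le e^{-ck/\kappa}(f(x_0)-f^*). \tag{5.4}$$

*The iteration stops after $O\big(\kappa\log(2+L(f(x_0)-f^*)/\tau^2)\big)$ steps, at a point where $\|\nabla f\|\le\tau+\omega$.*

*Proof.* Call iteration $k$ *resolved* if $p_k\ge C_0\omega$, where $C_0$ is a large constant, at least $4/(1-\sigma)$ and $8/(\sigma-\delta)$. In this proof, slopes are taken along the unit vector $u_k$, so each has error at most $\omega$.

I. *A resolved iteration has an acceptable step.* Put $\delta'=(\delta+\sigma)/2$. A step whose computed slope lies in $[-\sigma p_k,-\delta'p_k]$ satisfies (1.3). By convexity, its computed midpoint slope is at most $-\delta'p_k+2\omega$, so it satisfies (5.1) as well.

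By strong convexity, repeated doubling of a trial step produces either such a step or a bracket whose computed end slopes lie on opposite sides of this interval. Every such bracket has length at least $((\sigma-\delta')p_k-2\omega)/L>0$. Bisection therefore terminates.

II. *The decrease in a resolved iteration.* We claim that any acceptable step satisfies

$$f(x_k)-f(x_{k+1})\ge c_1p_k\|s_k\| \tag{5.5}$$

for a constant $c_1>0$. In case (A), the exact slopes satisfy the right inequality in (1.3) with $\rho$ replaced by $\rho'=(\rho C_0+1)/(C_0-1)$. This is the only part of (1.3) used in Theorem 1.1, and $\rho'^2\nu<1$ for large $C_0$. In case (B), (5.1) and (5.2) give a decrease of at least $(\delta p_k-\omega)\|s_k\|$. This proves the claim.

Let $D_k=u_k^Ty_k$, and let $\bar y_k$ be the exact gradient difference. By (1.3),

$$(1-\sigma)p_k\le D_k\le2p_k,\qquad\|y_k-\bar y_k\|\le2\omega\le D_k/2.$$

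Hence $u_k^T\bar y_k\le3D_k/2\le3p_k$ and $\|\bar y_k\|\ge\Gamma_kD_k/2$. From (1.7) and $\mu\|s_k\|\le u_k^T\bar y_k$, we get $\|\bar y_k\|\le\sqrt\kappa\,u_k^T\bar y_k$. Therefore,

$$\Gamma_k\le2\sqrt\kappa,\qquad p_k\|s_k\|\ge\frac{\bar y_k^Ts_k}3\ge\frac{\|\bar y_k\|^2}{3L}\ge\frac{(1-\sigma)^2}{12L}\Gamma_k^2p_k^2. \tag{5.6}$$

III. *The rate.* Take $C=8C_0$ and put $\Gamma_{-1}=1$. The bound $p_k\ge\|g_k\|/(4\Gamma_{k-1})$ of Lemma 5.1 also holds at $k=0$ and after a restart.

Every iteration before termination is resolved. With S2, this follows from $p_k\ge\tau$. Otherwise, it follows by induction, since (5.3) and (5.6) give $p_k\ge\tau/(8\sqrt\kappa)\ge C_0\omega$.

Before termination we also have $\|g_k\|>\omega$, so $\|g_k\|\ge\|\nabla f(x_k)\|/2$. Combining (5.5), (5.6), (5.3), and (1.7), we find

$$f(x_{k+1})-f^*\le\exp\left(-\frac c\kappa\,\frac{\Gamma_k^2}{\Gamma_{k-1}^2}\right)(f(x_k)-f^*).$$

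The product of the ratios $\Gamma_j^2/\Gamma_{j-1}^2$, $0\le j<k$, equals $\Gamma_{k-1}^2\ge1$. By the arithmetic-geometric mean inequality, their sum is at least $k$. This proves (5.4). By (1.7), the stopping test is met once $2L(f(x_k)-f^*)\le\tau^2/4$, which gives the iteration bound. ∎

For $\omega=0$, (5.4) has the same order as the rate of steepest descent. No rate for (1.5)–(1.6) is given in [10], and the survey [18] lists it as unknown. Rates for other conjugate gradient formulas with exact line search appear in [7].

Case (A) includes every strongly convex quadratic, so on quadratics the unmodified method attains accuracy $O(\sqrt\kappa\,\omega)$. The factor $\sqrt\kappa$ cannot be removed, even if each line search finds a zero of the computed slope.

**THEOREM 5.3.** *Let $\kappa\ge2$, $\epsilon>0$, and $f(\xi_1,\xi_2)=1+\frac12(\xi_1^2+\xi_2^2/\kappa)$. For every sufficiently small $\omega>0$, there are a starting point, gradient errors of norm at most $\omega$, and steps satisfying $g_{k+1}^Td_k=0$ and (1.4), for which (1.5)–(1.6) gives*

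$$\min\{\|g_k\|,\|\nabla f(x_k)\|\}\ge\frac{\sqrt\kappa\,\omega}{27}\quad\text{for all }k\ge0. \tag{5.7}$$

*The same holds for the methods in M2.*

*Proof.* Put

$$T=9+\sqrt\kappa,\qquad h=\frac{T-3}{T+3},\qquad S=\frac{1+h^2/\kappa}{h(1-h/\kappa)}.$$

Since $1/2\le h<1$ and $\kappa\ge2$, we have $0<S\le4$. Define $z_k,w_k\in\mathbb R^2$ by the following table, and by $z_{k+3}=-z_k$, $w_{k+3}=-w_k$ for $k\ge3$.

| $k$ | $z_k$ | $w_k$ |
|---|---|---|
| 0 | $z_1+S(3-T,\ T+3)$ | $w_1+S(3-T,\ T-3)$ |
| 1 | $(T+3,\ T)$ | $(T+3,\ T-3)$ |
| 2 | $(3,0)$ | $(3,-3)$ |
| 3 | $(1,2)$ | $(1,1)$ |
| 4 | $(-1,1)$ | $(-1,2)$ |
| 5 | $(-2,-1)$ | $(-2,1)$ |

With $\lambda=\sqrt\kappa\,\omega/27$ and $A=\operatorname{diag}(1,\kappa^{-1/2})$, set

$$x_k=\lambda A^{-1}z_k,\qquad g_k=\lambda Aw_k.$$

The exact gradient is $\lambda Az_k$. The first components of $z_k$ and $w_k$ agree, and the second differ by at most $3+6S\le27$. The errors therefore have norm at most $\omega$. For $k\ge1$ the first components have modulus at least 1, and for $k=0$ the second components are at least $\sqrt\kappa$. This gives (5.7).

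It remains to show that the methods generate these points. The definition of $S$ is equivalent to $1-Sh=-h^2(1+S)/\kappa$. It follows that $A^2w_0$ and $z_0-z_1$ are both positive multiples of $(-h,1)$, so $s_0$ is a positive multiple of $-g_0$. Since $g_j^Ts_k=\lambda^2w_j^T(z_{k+1}-z_k)$, the table gives

$$g_k^Ts_k<0,\qquad g_{k+1}^Ts_k=0,\qquad y_k^Ts_{k+1}=0\qquad(k\ge0).$$

When $g_{k+1}^Ts_k=0$, the untruncated formula (1.6) and the methods in M2 produce a descent direction orthogonal to $y_k$. In the plane, this direction must be a positive multiple of $s_{k+1}$.

The vector $d_{k+1}$ is determined by the conditions $d_{k+1}\parallel s_{k+1}$ and $d_{k+1}+g_{k+1}\parallel s_k$. Hence $\beta_k^N$ takes finitely many values, which do not depend on $\lambda$, while $\eta_k\to-\infty$ uniformly as $\lambda\to0$. The truncation in (1.5) is thus inactive for small $\omega$. Finally, $f(x_k)=1+O(\lambda^2)$ uniformly in $k$, so (1.4) holds for small $\omega$. ∎

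The errors in this example are chosen adversarially. We do not claim that a particular floating point evaluation produces them.

## 6. Conclusions

For strongly convex functions, the approximate Wolfe conditions imply sufficient decrease exactly when $\rho^2\kappa<1$. Beyond a constant multiple of this threshold, they permit cycles in the Hager–Zhang, Hestenes–Stiefel, Polak–Ribière–Polyak, BFGS, and L-BFGS methods. The original CG_DESCENT algorithm can be attracted to a cycle. The Dai–Yuan method converges when the Hessian is uniformly continuous, because its steps must shrink.

With gradient errors of size $\omega$, the worst-case accuracy of the Hager–Zhang method on quadratics has order $\sqrt\kappa\,\omega$. The modifications S1 and S2 give linear convergence to accuracy $O(\omega)$ for every strongly convex function with Lipschitz gradient. They use neither function values nor knowledge of $\mu$ and $L$. We have not determined the exact constant in the cycling threshold for any individual method, and our positive results do not cover nonconvex functions.

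## REFERENCES

[1] J. A. M. Bollen, *Numerical stability of descent methods for solving linear equations*, Numer. Math., 43 (1984), pp. 361–377.

[2] M. Campen, R. Capouellez, H. Shen, L. Zhu, D. Panozzo, and D. Zorin, *Efficient and robust discrete conformal equivalence with boundary*, ACM Trans. Graph., 40 (2021).

[3] Y.-H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13 (2002), pp. 693–701.

[4] Y.-H. Dai and C.-X. Kou, *A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search*, SIAM J. Optim., 23 (2013), pp. 296–320.

[5] Y.-H. Dai and Y. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM J. Optim., 10 (1999), pp. 177–182.

[6] Y.-H. Dai and Y. Yuan, *An efficient hybrid conjugate gradient method for unconstrained optimization*, Ann. Oper. Res., 103 (2001), pp. 33–47.

[7] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, *Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530, 2023.

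[8] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686, 2026.

[9] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, Math. Program., 2025.

[10] W. W. Hager and H. Zhang, *A new conjugate gradient method with guaranteed descent and an efficient line search*, SIAM J. Optim., 16 (2005), pp. 170–192.

[11] W. W. Hager and H. Zhang, *Algorithm 851: CG_DESCENT, a conjugate gradient method with guaranteed descent*, ACM Trans. Math. Software, 32 (2006), pp. 113–137.

[12] W. Kulpa, *The Poincaré–Miranda theorem*, Amer. Math. Monthly, 104 (1997), pp. 545–550.

[13] D. C. Liu and J. Nocedal, *On the limited memory BFGS method for large scale optimization*, Math. Program., 45 (1989), pp. 503–528.

[14] M. J. D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, SIAM–AMS Proc. 9, AMS, Providence, RI, 1976, pp. 53–72.

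[15] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in Numerical Analysis, Lecture Notes in Math. 1066, Springer, Berlin, 1984, pp. 122–141.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[17] H. Woźniakowski, *Roundoff-error analysis of a new class of conjugate-gradient algorithms*, Linear Algebra Appl., 29 (1980), pp. 507–529.

[18] S. J. Wright, *Optimization in theory and practice*, arXiv:2510.15734, 2025.

[19] Y. Xie, R. H. Byrd, and J. Nocedal, *Analysis of the BFGS method with errors*, SIAM J. Optim., 30 (2020), pp. 182–209.
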